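# The Threshold of Sample Rejection on Bayesian Networks of $k$-Clauses: About $k$ Occurrences per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-test of Yu and van Engelen predicts the hardness of sample rejection by comparing the density of a network's zero constraints with $2^k/k$. This paper locates the worst-case threshold, which is exponentially lower. We consider networks whose zeros form a $k$-CNF in which each variable occurs at most $d$ times. The sampling order is prescribed, and the importance function has odds bounded by a constant $\Lambda$. For fair coins and large $k$, a polynomial-time rejection algorithm makes the rejection rate polynomially small when $d\le k-2$. When $d=k$, no such algorithm guarantees even an inverse-polynomial acceptance rate unless $\mathbf{NP}\subseteq\mathbf{RP}$. Under the same assumption, for fixed $\Lambda$ and large $k$, the threshold is $d=k-\Lambda\ln\Lambda+O(\Lambda)$. Hardness persists in a uniformly random order at $d=k+1$.

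## 1 Introduction

Importance sampling on a Bayesian network assigns the variables one at a time. When the network has zero probabilities, an early choice can make every completion impossible, and the sample is rejected. A *rejection algorithm* tries to prevent this by pruning values that it knows to be inconsistent.

Yu and van Engelen [17] proved that no polynomial-time rejection algorithm bounds the rejection rate away from one on all networks, unless $\mathbf{NP}\subseteq\mathbf{RP}$. To separate easy networks from hard ones they proposed the *$k$-test*, which divides the clause density of the zero constraints by $2^k/k$. They asked for a measure that combines it with the *local variance bound* (LVB) of Dagum and Luby [8], which measures how extreme the positive probabilities are.

Their hardness proof starts from formulas whose satisfiability is **NP**-hard. Among $k$-CNFs with at most $d$ occurrences per variable, such formulas first appear at $d=(2/e+o(1))2^k/k$ [10, 13]. This appears to support the scale of the $k$-test.

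We show that rejection is already hard at $d=k$, where a satisfying assignment can be found by bipartite matching. For large $k$, we also show that this bound can be lowered by at most one for fair coins. If the importance function has odds at most $\Lambda$, both directions are governed by the single quantity

$$(k-d)\ln(1+1/\Lambda)-\ln\Lambda .$$

For large $k$ and a prescribed order, rejection is avoidable when this quantity exceeds $\ln 2$, and it is hard when the quantity is at most $-1$. This gives a combined measure of the requested kind for the rejection problem on networks of $k$-clauses.

Section 2 fixes the model, and Section 3 states the theorems. Section 4 derives the threshold and compares it with the $k$-test. Section 5 discusses earlier work and the remaining gaps. All proofs are in Appendix A.

## 2 Background

### 2.1 Bayesian Networks of Clauses

**Definition 1** *A $(k,d)$-formula $F$ is a set of clauses over Boolean variables $X_1,\dots,X_n$. Each clause has exactly $k$ distinct variables, and each variable occurs in at most $d$ clauses.*

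*The network of $F$ has roots $X_1,\dots,X_n$ with positive priors, and a child $E_C$ for each clause $C$. The probability of $E_C=1$ is $0$ if the parents falsify $C$, and $1/2$ otherwise. The evidence is $E_C=1$ for all $C$.*

A partial assignment is *consistent* if it has positive posterior probability, that is, if it extends to a solution of $F$. For $d\le k$ we have $|F|\le n$, and $F$ is satisfiable by Hall's theorem [16].

### 2.2 Importance Sampling with a Rejection Algorithm

The roots are sampled in an order supplied with the network. An *importance function* gives a distribution for the next variable, and it may depend on all earlier values.

**Definition 2** *An importance function is $\Lambda$-bounded if the two probabilities it assigns at each step have ratio at most $\Lambda$.*

Throughout, $\Lambda\ge1$ is a rational constant and

$$\gamma=\ln(1+1/\Lambda).$$

No value then has probability above $e^{-\gamma}$. The parameter $\Lambda$ is the analogue of the LVB for the importance function. Likelihood weighting is $\Lambda$-bounded when the priors have ratio at most $\Lambda$, and $\Lambda=1$ means fair coins. The cutoff heuristic of AIS-BN [7] is designed to impose a bound of this type.

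**Definition 3** *A rejection algorithm receives the network, the order, the prefix sampled so far, and a value for the next variable. It may prune the value only if the extended prefix is inconsistent. It may be randomized.*

This is the one-sided notion of [17]. If neither value is pruned, the sampler draws from the importance function. If one is pruned, it takes the other. If both are pruned, it fails. The *acceptance rate* is the probability of finishing with a consistent sample, and the *rejection rate* is its complement.

## 3 The Threshold

### 3.1 Avoiding Sample Rejection

**Theorem 1** *For each $\Lambda$ there is a $k_0$ with the following property. Let $k\ge k_0$ and*

$$(k-d)\gamma>\ln(1+\Lambda).$$

*Then for every constant $A>0$ there is a deterministic polynomial-time rejection algorithm with rejection rate at most $n^{-A}$ on every $(k,d)$-formula, for every order and every $\Lambda$-bounded importance function.*

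The algorithm prunes a value when some connected set of $O(\log n)$ clauses refutes it. The degree of its running time depends on $k$, $\Lambda$ and $A$.

The proof shows that, with high probability, every refutation the sampler needs is this small. A minimal refutation with $m$ clauses requires about $(k-d)m/k$ random choices to go wrong. The difficulty is that there can be $k^{\Theta(m)}$ connected sets of $m$ clauses. We describe enough of each refutation at a cost of only about $\ln(1+\Lambda)$ nats per $k$ variables.

### 3.2 Hardness of Sample Rejection

**Theorem 2** *Suppose that, for some constant $A$, a polynomial-time rejection algorithm has acceptance rate at least $n^{-A}$ on all satisfiable $(k,d)$-formulas in one of the following settings. Then $\mathbf{NP}\subseteq\mathbf{RP}$.*

*(a) $k\ge3$ and $d=k$. The order is prescribed, and the importance function is any polynomial-time $\Lambda$-bounded one.*

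*(b) $k$ is sufficiently large in terms of $\Lambda$, and $(k-d)\gamma\le\ln\Lambda-1$. The order is prescribed, and the sampler is likelihood weighting with priors $\Pr(X_i=1)=\Lambda/(1+\Lambda)$.*

*(c) $k\ge3$ and $d=k+1$. The order is uniformly random, the acceptance rate is averaged over it, and the importance function is any polynomial-time $\Lambda$-bounded one.*

The formulas in (a) and (b) are easy to satisfy, but the sampler's own random choices turn them into hard ones. A block of $k-1$ variables occasionally comes out all ones, and Horn clauses pass this event on to later blocks. Those blocks then shorten the remaining clauses to an arbitrary hard formula. If that formula is satisfiable, none of these choices is inconsistent, so none can be pruned.

A prescribed order can be made the only topological order of the $X_i$, by adding arcs between consecutive variables and leaving their probabilities unchanged. Hence (a) covers every polynomial-time $\Lambda$-bounded sampler that follows a topological order, including samplers that learn their tables.

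## 4 Results

Let $d^*(k,\Lambda)$ be the largest $d$ with the following property. For every polynomial-time $\Lambda$-bounded importance function, some polynomial-time rejection algorithm has rejection rate at most $1/2$ on all satisfiable $(k,d)$-formulas, in every prescribed order. Since $\Lambda<1/\gamma<\Lambda+1$, Theorems 1 and 2 give the following.

**Corollary 1** *Assume $\mathbf{NP}\not\subseteq\mathbf{RP}$. For each $\Lambda$ and all sufficiently large $k$,*

$$d^*(k,\Lambda)=k-\Lambda\ln\Lambda+O(\Lambda),$$

*with an absolute implied constant. Moreover, $d^*(k,1)\in\{k-2,k-1\}$.*

| $\Lambda$ | Avoidable for $d\le$ | Hard for $d\ge$ |
|---|---|---|
| 1 | $k-2$ | $k$ |
| 2 | $k-3$ | $k$ |
| 9 | $k-22$ | $k-11$ |
| 99 | $k-459$ | $k-357$ |

Table 1: Bounds for Large $k$ and a Prescribed Order

For $d\le k$, Algorithm 1 of [17] assigns the network of $F$ the width $k+1$ and the density $2|F|/(n+|F|)\le1$. The $k$-test ratio is therefore at most $(k+1)/2^{k+1}$. For $k\ge11$ this is below $0.005$, the range that [17] empirically classifies as easy. By Theorem 2(a), no constant cutoff for the ratio that is independent of $k$ can give a worst-case guarantee.

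The obstacle is specific to sequential sampling with pruning. With fair priors, the posterior is uniform on the solutions of $F$. It can be sampled approximately in polynomial time for $d$ up to order $2^{k/2}/k$ [1, 14]. Thus, for large $k$, the hard networks of Theorem 2(a) admit efficient posterior sampling by other methods.

## 5 Conclusions

For networks of $k$-clauses, a prescribed order and bounded odds, the rejection problem becomes hard at about $k$ occurrences per variable. The bias of the importance function determines the second-order term.

The closest earlier bounds on $d$ concern harder tasks, and they are exponential in $k$. Satisfiability becomes hard at $(2/e+o(1))2^k/k$ [10, 13], and approximate counting is hard from $5\cdot2^{k/2}$ [6]. Alekhnovich, Hirsch and Itsykson [3] proved exponential lower bounds for "drunk" DPLL algorithms, which choose values at random. The idea of letting random values lead into a hard subformula, repeated in independent copies, is theirs. Padding clauses with forced literals goes back to [13, 16]. Theorem 2 does the forcing within $k$ or $k+1$ occurrences and applies to all polynomial-time pruning rules.

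The exact sampler that Theorem 1 simulates produces the backtrack-free distribution of Gogate and Dechter [11]. Exhaustive search on pieces of logarithmic size follows Beck [5]. Our random description of a refutation is in the spirit of Karger's use of sampling to count cuts [12]. It is combined with the method of mixtures for martingales [15].

Several cases remain open. For fair coins we do not decide $d=k-1$, nor $d=k$ in random order. Theorem 1 needs large $k$, and it controls rejection but not the variance of the weights. Theorem 2 does not cover samplers that choose their own order after inspecting the formula.

## A Appendix

### A.1 Tools

We use the following published results.

- **Tarsi's lemma** [2]. A minimal unsatisfiable CNF has more clauses than variables.
- **Local lemma** [4]. Suppose each event has probability at most $\beta$ and is mutually independent of all but $D$ others. If $e\beta(D+1)\le1$, all the events can be avoided.
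- **Harris's inequality** [4]. Increasing events are positively correlated under a product measure.
- **Chernoff's bound.** A sum of independent terms in $[0,\lambda]$ with mean $\mu$ is below $(1-\eta)\mu$ with probability at most $\exp(-\eta^2\mu/2\lambda)$.
- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $u$ with probability at most $1/u$.
- **Tovey's theorem** [16]. Satisfiability is **NP**-hard for clauses of two or three literals with at most three occurrences per variable.
- **Feige's gap theorem** [9]. For some $\zeta>0$, it is **NP**-hard to distinguish satisfiable $(3,5)$-formulas from those in which every assignment violates at least a $\zeta$ fraction of the clauses.

In A.2–A.4, let $j$ be the least integer with $j\gamma>\ln(1+\Lambda)$. It suffices to prove Theorem 1 for $d=k-j$. Asymptotic notation refers to $k\to\infty$ with $\Lambda$ fixed, uniformly over formulas. Connectivity and distance refer to the graph in which two clauses are adjacent when they share a variable. Its degree is less than $k^2$.

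### A.2 Cores

The *ideal sampler* prunes exactly the inconsistent values, so it never fails. Call a variable *drawn* if both of its values were consistent at its turn.

Suppose the value $\alpha$ of the current variable $X$ is inconsistent. Let $\sigma$ consist of $X=\alpha$ and the values of the variables drawn so far. A solution that agrees with the drawn variables agrees with the whole prefix, by induction along the order. Hence $F$ is unsatisfiable under $\sigma$.

A *core* is a minimal set $S\subseteq F$ that is unsatisfiable under $\sigma$. For this core, "drawn" means drawn before the current step. All other variables, including $X$, are *undrawn*. Put $\lambda=\lceil3\log_2k\rceil$.

**Lemma 1** *Every core $S$ has the following properties.*

1. *Every literal of $S$ on a drawn variable is false.*
2. *$S$ is connected.*
3. *$S$ has at most $|S|$ undrawn variables.*
4. *$S$ can be listed so that each clause has at most $\lambda$ undrawn variables that occur in no earlier clause.*

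**Proof.** Properties 1 and 2 follow from minimality. For Property 3, apply Tarsi's lemma to $S$ restricted by $\sigma$, and add one for $X$.

For Property 4, let $R\neq\varnothing$ be the set of clauses not yet listed. Suppose every clause of $R$ has more than $\lambda$ undrawn variables that do not occur in $S\setminus R$. At least $\lambda$ of them are unassigned by $\sigma$. Random values for these variables fail to satisfy a given clause with probability at most $k^{-3}$. By the local lemma, some choice of values satisfies all of $R$.

By minimality, $S\setminus R$ is satisfiable under $\sigma$, and it does not contain these variables. So $S$ is satisfiable under $\sigma$, a contradiction. Some clause of $R$ can therefore be listed next. □

### A.3 A Distribution That Guesses Cores

For a set $J$ of clauses, let $c(J)$ be the number of drawn variables that occur in it.

**Lemma 2** *There is a $\kappa=\kappa(\Lambda)>0$ such that the following holds for large $k$. Every nonempty $(k,d)$-formula $F$ has a probability distribution $Q$ on its sets of clauses, depending only on $F$ and $\Lambda$, such that every core $S$ satisfies*

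$$\sum_{J\subseteq S}Q(J)\,e^{\gamma c(J)}\ \ge\ \frac1n\,e^{\kappa|S|/k}.$$

**Proof.** We have $-\ln(1-e^{-\gamma})=\ln(1+\Lambda)<j\gamma$. So we can fix $t\in(0,\gamma)$ with

$$b:=-\ln(1-e^{-t})<j\gamma .$$

Put

$$\theta=\max(t,b/j)<\gamma,\quad \eta=\frac1{\ln k},\quad L=\ln^5k,\quad p=\frac Lk,\quad \tau=\frac tL .$$

To sample from $Q$, make the following independent choices.

- *Mark* each clause with probability $p$.
- *Open* each variable with probability $\tau$.
- *Bridge* each pair of clauses at distance at most $3$ with probability $k^{-8}$.

Two clauses are *linked* if both are marked and they share an open variable. Output the component of a uniformly random clause in the graph of links and bridges.

Fix a core $S$, listed as in Lemma 1. Let $T$ be its set of marked clauses, and let $V$ be the set of variables of $T$.

*Step 1. Counting drawn variables.* For a variable $x$ of $S$, let $\delta_x$ be its number of occurrences in $S$. Put

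$$f_x=d-\delta_x,\qquad \pi_x=\Pr(x\in V)=1-(1-p)^{\delta_x}.$$

At most $f_x$ clauses outside $S$ contain $x$. Define

$$v=\sum_x\pi_x,\qquad f=\sum_x\pi_xf_x,\qquad g=\sum_{x\text{ drawn}}\pi_x .$$

Write $y=\delta_x/k\le1-1/k$. Then $\pi_x-y=\pi_x(1-y)-y(1-\pi_x)$, and

$$\frac{y(1-\pi_x)}{\pi_x(1-y)}\le\frac{y}{(1-y)(e^{Ly}-1)}=o(1).$$

Indeed, the middle expression is at most $2/L$ for $y\le1/2$, and at most $k/(e^{L/2}-1)$ otherwise. It follows that

$$\pi_x-\delta_x/k\ \ge\ (1-o(1))\,\pi_x\,(j+f_x)/k\ \ge\ 0 .$$

Now $\sum_x\delta_x=k|S|$, and Property 3 gives $g\ge v-|S|$. Summing over $x$ yields

$$kg\ge(1-o(1))(jv+f),\qquad v\ge|S|. \tag{1}$$

In particular, $|S|$, $v$ and $f$ are all $O(kg)$.

*Step 2. The target set.* By a fixed rule, choose a maximal family $T'$ of pairwise variable-disjoint clauses of $S$ that avoid $V$. These clauses are unmarked. Put $J=T\cup T'$. Every clause of $S$ is within distance $1$ of $J$, and $S$ is connected. Hence $J$ is nonempty, and it is connected by steps of distance at most $3$.

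We use the following terms.

- A variable of $S$ is *regular* if it is undrawn and $f_x\le k/L^2$.
- A clause of $S$ is *regular* if it has at most $\eta k$ irregular variables.
- $Y_C$ is the number of regular variables of $C$ that occur in an earlier clause of $T$.
- A clause $C\in T$ is *strong* if it is regular and $Y_C\ge(1-3\eta)L$.

Let $w'$ count the clauses of $T'$ with at least $k/2$ drawn variables. Let $w$ count all other clauses of $J$ that are not strong. We claim that

$$\mathbf E\,w=o(g/\ln k). \tag{2}$$

Three kinds of clauses contribute to $w$.

First, consider irregular clauses. Since $\delta_x\le k\pi_x$, the irregular variables have at most $kg+L^2f=O(L^2kg)$ occurrences in $S$. So there are $O(L^2g/\eta)$ irregular clauses. In expectation, $O(L^3g/(\eta k))$ of them are marked.

Second, consider a regular clause $C$. It has at least $(1-2\eta)k$ regular variables that occur in earlier clauses of $S$. Group these variables by the clause of their first occurrence. By Property 4, each group has size at most $\lambda$. The count $Y_C$ is at least the total size of the groups whose clause is marked, and this total has mean at least $(1-2\eta)L$. By Chernoff's bound,

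$$\Pr\big(Y_C<(1-3\eta)L\big)\le e^{-\Omega(\eta^2L/\lambda)}=k^{-\omega(1)}.$$

Third, consider a clause with fewer than $k/2$ drawn variables. The same grouping, applied to its undrawn variables, shows that it meets at least $k/(3\lambda)$ earlier clauses. It therefore avoids $V$ with probability at most $e^{-L/(3\lambda)}=k^{-\omega(1)}$.

Since $|S|=O(kg)$, these three estimates prove (2).

*Step 3. The probability of the target.* Condition on $T$, and consider two events.

- $\mathcal E_1$: no open variable of $V$ occurs in a marked clause outside $S$.
- $\mathcal E_2$: for each strong clause $C$, one of the variables counted by $Y_C$ is open.

Given the set $O$ of open variables, $\mathcal E_1$ has probability at least $\prod_{x\in O\cap V}(1-p)^{f_x}$. Hence

$$\Pr(\mathcal E_1\cap\mathcal E_2\mid T)\ge Z\cdot{\Pr}'(\mathcal E_2),\qquad Z=\prod_{x\in V}\big(1-\tau+\tau(1-p)^{f_x}\big).$$

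Here $\Pr'$ opens the variables $x\in V$ independently, with probabilities

$$\frac{\tau(1-p)^{f_x}}{1-\tau+\tau(1-p)^{f_x}}\ \ge\ \tau(1-pf_x).$$

By convexity, each factor of $Z$ is at least $(1-p)^{\tau f_x}$. Thus

$$\ln Z\ge-\frac{t+o(1)}{k}\sum_{x\in V}f_x .$$

Under $\Pr'$, a regular variable is open with probability at least $(1-1/L)\tau$. Harris's inequality gives

$${\Pr}'(\mathcal E_2)\ge\prod_{C\text{ strong}}\big(1-e^{-(1-1/L)\tau Y_C}\big).$$

Every factor is at least $e^{-b-o(1)}$. A strong clause with $Y_C<\eta k$ has at least $(1-2\eta)k$ variables that occur in no earlier clause of $T$. So there are at most $(1+o(1))|V|/k$ such clauses. Each remaining factor is $1-e^{-\Omega(\eta k/L)}=e^{-o(1/k)}$. Therefore

$$\ln{\Pr}'(\mathcal E_2)\ge-(b+o(1))|V|/k-o(|S|/k).$$

On $\mathcal E_1$, no link leaves $J$. On $\mathcal E_2$, each strong clause is linked to an earlier clause of $T$. The earliest clause of a link component of $J$ is then not strong, so $J$ has at most $w+w'$ link components. By Step 2, some set of at most $w+w'$ potential bridges inside $J$ connects them.

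At most $k^6|S|$ potential bridges leave $J$. With probability at least $k^{-8(w+w')}e^{-2|S|/k^2}$, the chosen bridges are present and those leaving $J$ are absent. The random starting clause lies in $J$ with probability at least $1/n$. When all these events occur, the output is $J$. Hence

$$\ln Q(J\mid T)\ge-\ln n-\frac{t+o(1)}k\sum_{x\in V}f_x-\frac{b+o(1)}k|V|-8(w+w')\ln k-o(|S|/k). \tag{3}$$

*Step 4. Averaging over $T$.* The clauses of $T'$ are disjoint from each other and from $V$, so $c(J)\ge c(T)+w'k/2$. For large $k$ we have $\gamma k/2\ge8\ln k$, which pays for the $w'$ term in (3).

The expectations of $c(T)$, $|V|$ and $\sum_{x\in V}f_x$ are $g$, $v$ and $f$. Also $tf+bv\le\theta(f+jv)$. From (1)–(3),

$$\mathbf E\big[\gamma c(J)+\ln Q(J\mid T)\big]\ \ge\ -\ln n+(\gamma-\theta-o(1))\,g\ \ge\ -\ln n+\kappa|S|/k,$$

where $\kappa=(\gamma-\theta)/2$. The sum in the lemma is at least $\mathbf E[Q(J\mid T)e^{\gamma c(J)}]$. Jensen's inequality completes the proof. □

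### A.4 Proof of Theorem 1

Run the ideal sampler. For a set $J$ of clauses, let $c_i(J)$ count its variables that were drawn before step $i$. Put $W_i(J)=e^{\gamma c_i(J)}$ if all literals of $J$ on those variables are false, and $W_i(J)=0$ otherwise.

The past determines whether the next variable is drawn. A drawn variable takes any specified value with probability at most $e^{-\gamma}$. So each $W_i(J)$ is a nonnegative supermartingale starting at $1$, and so is

$$W_i=\sum_JQ(J)\,W_i(J).$$

By Ville's inequality, with probability at least $1-n^{-A}$ we have $W_i<n^A$ at every step.

If $S$ is a core at step $i$, Property 1 and Lemma 2 give $W_i\ge e^{\kappa|S|/k}/n$. On the event above, every core at every step therefore has fewer than

$$s=\lceil(A+1)k\ln n/\kappa\rceil$$

clauses.

The rejection algorithm prunes a value if some connected set of at most $s$ clauses is unsatisfiable under the extended prefix. It never prunes a consistent value. There are at most $sn(ek^2)^s$ such sets, and each can be tested on its at most $2^{ks}$ assignments. The running time is thus polynomial in $n$.

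Couple this sampler with the ideal one by using the same draws. A core is connected and is unsatisfiable under the extended prefix. So, with probability at least $1-n^{-A}$, the algorithm prunes every inconsistent value it is asked about, and the two runs coincide. □

### A.5 Proof of Theorem 2

Give each variable $x$ an independent uniform number $U_x\in[0,1]$. When neither value is pruned, set $x=1$ exactly if $U_x$ is below the probability that the importance function gives to $1$.

Put $q=1/(1+\Lambda)$ in (a) and (c), and $q=e^{-\gamma}$ in (b). Call $x$ *lucky* if $U_x<q$. A lucky variable receives the value $1$ whenever that value is consistent, whatever the rejection algorithm does.

**Switches.** Fix integers $h\ge1$, $0\le a\le k-2$ and $\ell\ge0$. Take a complete $h$-ary tree of depth $\ell$. Each node is a *block* of $k-1$ new variables, of which $a$ are *spare* and the others are *driven*. For each driven variable $y$ of a block and each child $B$ of that block, include the clause

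$$y\vee\bigvee_{x\in B}\neg x .$$

Each variable occurs at most $h+k-1-a$ times, and each variable of the top block occurs at most $h$ times. Children are sampled before their parents.

A block is *lit* if all its variables are lucky, or if all its spare variables are lucky and some child is lit. Let $\rho_\ell$ be the probability that the top block is lit. Then

$$\rho_0=q^{k-1},\qquad \rho_{\ell+1}\ge\psi(\rho_\ell),\qquad \psi(\rho)=q^a\big(1-(1-\rho)^h\big).$$

**The reduction for (a) and (b).** Let $\varphi$ have $m$ clauses, each with two or three literals. Make $r$ copies of each clause and give each copy its own switch. Pad the copy to width $k$ with negated variables from the top block of its switch. Call the resulting formula $F$. Sample all switches first and the variables of $\varphi$ last.

A clause of $\varphi$ is *armed* if one of its $r$ top blocks is lit. Different clauses are armed independently.

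*Claim. If $\varphi$ is satisfiable, every consistent sample satisfies all armed clauses.*

All prefixes of such a sample are consistent. Take a prefix that ends inside the switches. Extend it by setting all remaining switch variables to $1$ and by satisfying $\varphi$. A switch clause whose variable $y$ was unassigned is now satisfied. Every other switch clause was already fully assigned, and hence satisfied. So the extension is a solution of $F$.

The value $1$ is therefore consistent at every switch variable, and all lucky switch variables equal $1$. By induction up the tree, the switch clauses make every lit block all ones. The padding of some copy of each armed clause is then false, which proves the claim.

**(a)** Take $\varphi$ from Tovey's theorem, with $r=h=1$, $a=0$ and $\ell=m$. Then $F$ is a $(k,k)$-formula with $n=O(m^2)$. Some clause is unarmed with probability at most $m(1-q^{k-1})^m=e^{-\Omega(m)}$.

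If $\varphi$ is satisfiable, one run of the sampler thus satisfies $\varphi$ with probability at least $n^{-A}-e^{-\Omega(m)}$. Repeat polynomially often, and accept if some run satisfies $\varphi$. An unsatisfiable $\varphi$ is never accepted, so $\mathbf{NP}\subseteq\mathbf{RP}$.

**(b)** Let $j$ now be the largest integer with $j\gamma\le\ln\Lambda-1$. It suffices to treat $d=k-j$. If $j\le0$, part (a) applies. Otherwise put

$$h=\lceil\Lambda\rceil,\qquad a=j+h-1 .$$

For large $k$, every switch variable occurs at most $d$ times in $F$. Since $\gamma(h-1)<\gamma\Lambda<1$, we have $\gamma a<\ln\Lambda\le\ln h$. Hence $\psi'(0)=he^{-\gamma a}>1$.

The map $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi(1)<1$. Its iterates from any positive starting point therefore converge to a fixed point $\rho^*>0$. This fixed point depends on $\Lambda$ but not on $k$. Choose a constant depth $\ell=\ell(k,\Lambda)$ with $\rho_\ell\ge\rho^*/2$.

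Take $\varphi$ from Feige's theorem and put $r=\lfloor d/5\rfloor$. Then $F$ is a $(k,d)$-formula with $n=O(m)$. For large $k$, each clause is unarmed with probability at most $(1-\rho^*/2)^r\le\zeta/2$. So fewer than $\zeta m$ clauses are unarmed, except with probability $e^{-\Omega(m)}$.

If $\varphi$ is satisfiable, one run violates fewer than $\zeta m$ clauses of $\varphi$ with probability at least $n^{-A}-e^{-\Omega(m)}$. In the other case of the gap problem, no assignment does so. Repetition again gives $\mathbf{NP}\subseteq\mathbf{RP}$.

**(c)** Take $\varphi$ from Tovey's theorem. Start a queue with $k-1$ new variables, called the *trigger*. Perform the following operation $km$ times:

1. Remove the first $k-1$ variables from the queue, forming a set $B$.
2. Append $k$ new variables, and for each new variable $y$ include the clause $y\vee\bigvee_{x\in B}\neg x$.

Every variable occurs at most $k+1$ times. At the end, the queue holds $km+k-1$ variables that occur once each. Pad the clauses of $\varphi$ to width $k$ with negations of these variables, using each at most once.

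This gadget is a $(k,k+1)$-formula with $N=O(m)$ variables. Any solution whose trigger is all ones has all queue variables equal to $1$, and so it satisfies $\varphi$. If $\varphi$ is satisfiable, such a solution exists.

Let $F$ consist of $N^k$ disjoint copies of the gadget. Call a copy *triggered* if its trigger variables are all lucky and precede its other variables in the random order. The copies are triggered independently, each with probability at least $(q/N)^{k-1}$. Some copy is therefore triggered, except with probability $e^{-\Omega(N)}$.

Suppose $\varphi$ is satisfiable and the sample is consistent. Since the copies are disjoint, the value $1$ is consistent for each trigger variable of a triggered copy in turn. That trigger becomes all ones, so the copy contains a solution of $\varphi$. One run thus finds a solution with probability at least $n^{-A}-e^{-\Omega(N)}$, where $n=N^{k+1}$. As in (a), $\mathbf{NP}\subseteq\mathbf{RP}$. □

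## References

[1] D. Achlioptas. A sampling Lovász Local Lemma. arXiv:2609.18712, 2026.

[2] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A* 43, 1986.

[3] M. Alekhnovich, E. A. Hirsch and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automated Reasoning* 35, 2005.

[4] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[5] J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms* 2, 1991.

[6] I. Bezáková, A. Galanis, L. A. Goldberg, H. Guo and D. Štefankovič. Approximation via correlation decay when strong spatial mixing fails. *SIAM J. Comput.* 48, 2019.

[7] J. Cheng and M. J. Druzdzel. AIS-BN: An adaptive importance sampling algorithm for evidential reasoning in large Bayesian networks. *JAIR* 13, 2000.

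[8] P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence* 93, 1997.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[10] H. Gebauer, T. Szabó and G. Tardos. The Local Lemma is asymptotically tight for SAT. *J. ACM* 63, 2016.

[11] V. Gogate and R. Dechter. SampleSearch: Importance sampling in presence of determinism. *Artificial Intelligence* 175, 2011.

[12] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24, 1999.

[13] J. Kratochvíl, P. Savický and Z. Tuza. One more occurrence of variables makes satisfiability jump from trivial to NP-complete. *SIAM J. Comput.* 22, 1993.

[14] H. Liu, C. Wang, Y. Yin, Y. Zhang and C. Zhou. A counting and sampling Lovász Local Lemma. arXiv:2608.08616, 2026.

[15] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.

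[16] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.

[17] H. Yu and R. van Engelen. Measuring the hardness of stochastic sampling on Bayesian networks with deterministic causalities: the $k$-test. *UAI* 2011; arXiv:1202.3773.
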